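# A Short Proof of Consistency for a Discretized Optimal Search Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*—Phelps, Gong, Royset and Kaminer replaced the parameter integral in an optimal search problem by a quadrature sum. They showed that pointwise accumulation points of the resulting optimal pairs are optimal for the original problem and minimize a Hamiltonian. We give short, self-contained proofs of both theorems in their setting: $C^1$ data, a compact control set, bounded trajectories, target motion and density continuous in the parameter, and a quadrature rule that converges for every continuous function. The weights may have either sign. Consistency follows from one Lipschitz inequality that is uniform in the number of nodes. The minimum condition is proved directly for every optimal pair, without adjoint variables for the discretized problems.**

## I. INTRODUCTION

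This paper concerns the planning of search paths against targets whose motion is known up to a random parameter. The probability of missing the targets is an integral over that parameter, so the problem is not a standard optimal control problem. It becomes one when the integral is replaced by a finite sum, and one must then ask whether limits of the computed solutions solve the original problem.

Lukka [2] obtained necessary conditions for simple searcher dynamics, and Foraker [3] proved consistency for Simpson's rule with a two-dimensional parameter. Phelps, Gong, Royset and Kaminer [1] treated nonlinear dynamics and general quadrature rules. Their main result, [1, Theorem 1], states that accumulation points of optimal pairs are optimal. They also give a necessary condition, [1, Theorem 3], by passing to the limit in the adjoint variables, an approach continued in [4]. Later work uses epi-convergence for sample averages [5] and $\Gamma$-convergence for control-affine ensembles [6]. Minimum principles for averaged costs appear in [6]–[8]. The proofs in [6] and [8] again go through finitely supported measures.

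We reprove both theorems of [1] under the assumptions of that paper. The consistency proof in [1] combines a closedness lemma, a uniform continuity argument, and an unproved remark on quadrature of integrands that vary with the number of nodes. We start from the same Lipschitz bound on the detection rate, but use it to show that the limit pair is itself almost optimal for the discretized problems. It then suffices to take quadrature limits for two fixed pairs. For the necessary condition, we vary the optimal control directly. This removes the use of Pontryagin's principle for the discretized problems, the reduced Hamiltonians, and the two convergence lemmas whose proofs [1] leaves to a technical report. The condition is also obtained for all optimal pairs, not only for accumulation points.

The techniques are classical. That equicontinuity and pointwise convergence together preserve minimizers is a basic fact of variational convergence [9], and Lipschitz estimates for averaged costs are common in the sampling literature; see, for example, [10, Lemma 4.1]. The boundedness of convergent quadrature rules goes back to Pólya [11], and the variation in Section IV follows Rozonoer's increment method [12]. The contribution here is the shorter route to the theorems of [1].

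Section II states the problem, Section III proves consistency, Section IV proves the necessary condition, and Section V specializes the results to the example of [1].

## II. PROBLEM FORMULATION

Let $A$ be a Borel subset of a Euclidean space, not necessarily compact, and let $y(t,\alpha)\in\mathbb R^{n_y}$ be the target trajectory for the parameter $\alpha\in A$. The searcher dynamics are given by $f:\mathbb R^{n_x}\times\mathbb R^{n_u}\to\mathbb R^{n_x}$. The sensor model is given by $r:\mathbb R^{n_x}\times\mathbb R^{n_y}\times\mathbb R^{n_u}\to\mathbb R^K$ and $F:\mathbb R^K\to\mathbb R$. The control set is $U=\{\nu: g(\nu)\le0\}$.

A pair $p=(x,u)$ is *feasible* if $u:[0,1]\to U$ is measurable and
$$x(t)=x_0+\int_0^t f(x(s),u(s))\,ds,\qquad t\in[0,1].\tag{1}$$

**Problem B.** Among feasible pairs $p=(x,u)$, minimize
$$J(p)=\int_A F(z_p(\alpha))\,\phi(\alpha)\,d\alpha,\qquad\text{where}\quad z_p(\alpha)=\int_0^1 r(x(t),y(t,\alpha),u(t))\,dt .$$

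As is implicit in [1], the density $\phi$ is continuous and integrable on $A$, and $y$ is measurable in $t$. We impose the following conditions.

**Assumption 1.** *The set $U$ is compact.*

**Assumption 2.** *There are compact sets $X$ and $Y$ with the following properties. For every measurable $u:[0,1]\to U$, the solution of (1) exists on $[0,1]$ and stays in $X$. All values of $y$ lie in $Y$.*

**Assumption 3.** *The maps $f$, $r$ and $F$ are $C^1$, and $y(t,\cdot)$ is continuous for every $t$.*

In [1] the derivative of $r$ is also required to be Lipschitz, which we do not need. Solutions of (1) have bounded derivatives, so they belong to the space $W_{1,\infty}$ used there.

Fix a closed ball $Z$ containing $r(X\times Y\times U)$. Since $Z$ is convex, it contains every value of $z_p$ whenever $p$ takes values in $X\times U$. A $C^1$ map is Lipschitz on compact sets, so we may fix one Lipschitz constant $L$ for $f$ on $X\times U$, for $r$ on $X\times Y\times U$, and for $F$ on $Z$. Product spaces carry the sum of the Euclidean norms. We write $\|\cdot\|_1$ for the $L^1[0,1]$ norm and $\|\cdot\|_\infty$ for the supremum norm.

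## III. CONSISTENCY OF THE DISCRETIZED PROBLEMS

### A. Quadrature and Problem $B^M$

For each $M\in\mathbb N$, choose nodes $\alpha_1^M,\dots,\alpha_M^M\in A$ and real weights $\omega_1^M,\dots,\omega_M^M$.

**Assumption 4.** *For every continuous $h:A\to\mathbb R$, the sums $\sum_{i=1}^M h(\alpha_i^M)\,\omega_i^M$ converge to $\int_A h(\alpha)\,d\alpha$ as $M\to\infty$.*

**Problem $B^M$.** Among feasible pairs $p$, minimize
$$J^M(p)=Q_M(F\circ z_p),\qquad\text{where}\quad Q_Mh=\sum_{i=1}^M h(\alpha_i^M)\,\phi(\alpha_i^M)\,\omega_i^M .$$

In [1] the values $z_p(\alpha_i^M)$ are written as endpoints of auxiliary states. Those states are determined by $p$, so the two formulations have the same optimal pairs.

### B. Optimality of Accumulation Points

We use the uniform boundedness theorem: *a family of bounded linear functionals on a Banach space that is bounded at each point is bounded in norm.* Remark 1 below proves the case needed.

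**Lemma 1.** *Under Assumptions 1–4 there is a constant $C$ such that, for all measurable $p,q:[0,1]\to X\times U$,*
$$\lim_{M\to\infty}J^M(p)=J(p)\qquad\text{and}\qquad \sup_M|J^M(p)-J^M(q)|\le C\|p-q\|_1 .$$

*Proof:* By bounded convergence, $F\circ z_p$ lies in the Banach space $C_b(A)$ of bounded continuous functions. Assumption 4 gives $Q_Mh\to\int_A h\phi\,d\alpha$ for every $h\in C_b(A)$. This proves the first claim and, by uniform boundedness, shows that $W=\sup_M\|Q_M\|$ is finite. Integrating the Lipschitz bound for $r$ gives
$$\|z_p-z_q\|_\infty\le L\|p-q\|_1 ,\tag{2}$$
so the second claim holds with $C=WL^2$. $\square$

The following is [1, Theorem 1].

**Theorem 1.** *Let Assumptions 1–4 hold, and let $V\subset\mathbb N$ be infinite. Suppose that $p_M$ is optimal for Problem $B^M$ for each $M\in V$, and that $p_M\to p$ pointwise along $V$. Then $p$ is optimal for Problem B.*

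*Proof:* The limit $p$ is measurable with values in $X\times U$, and $\delta_M=\|p_M-p\|_1\to0$ by bounded convergence. The right sides of (1) for $p_M$ and $p$ differ by at most $L\delta_M$, so $p$ is feasible. For any feasible $q$, Lemma 1 and the optimality of $p_M$ give
$$J^M(p)\le J^M(p_M)+C\delta_M\le J^M(q)+C\delta_M .\tag{3}$$
Letting $M\to\infty$ in $V$ yields $J(p)\le J(q)$. $\square$

**Remark 1.** If the weights and $\phi$ are nonnegative, then $\|Q_M\|=Q_M1$ converges, and $W<\infty$ is immediate. Signed weights need an argument, as does the unproved Remark 1 of [1]. The following one is Sokal's [13], adapted to our case.

Suppose $\|Q_{M_k}\|\ge4^k$ for all $k\ge1$. Choose $b_k\in C_b(A)$ with $\|b_k\|_\infty\le1$ and $Q_{M_k}b_k\ge\frac23\|Q_{M_k}\|$. Set $b=\sum_{k\ge1}\pm3^{-k}b_k\in C_b(A)$, where the $k$th sign is that of $Q_{M_k}$ applied to the sum of the earlier terms, with either sign allowed if that value is zero. The terms after the $k$th have total norm at most $\frac12 3^{-k}$. Hence
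$$|Q_{M_k}b|\ge\left(\tfrac23-\tfrac12\right)3^{-k}\|Q_{M_k}\|\ge\tfrac16\left(\tfrac43\right)^k,$$
which contradicts the convergence of $Q_Mb$.

**Remark 2.** Theorem 1 remains true if $p_M$ is feasible and optimal only up to an error $\epsilon_M\to0$: add $\epsilon_M$ to the last member of (3). In either case, Lemma 1 also gives $J^M(p_M)\to J(p)$ along $V$.

## IV. A MINIMUM PRINCIPLE FOR PROBLEM B

Theorem 1 shows that an accumulation point is optimal. Its necessary condition can therefore be derived within Problem B, with no further reference to the discretization.

### A. Hamiltonian and Adjoint Equation

Fix a feasible pair $p=(x,u)$, write $F_z$ for the gradient of $F$, and define
$$\ell(t,\xi,\nu)=\int_A r(\xi,y(t,\alpha),\nu)^T F_z(z_p(\alpha))\,\phi(\alpha)\,d\alpha,$$
$$\mathbf H(t,\xi,\lambda,\nu)=f(\xi,\nu)^T\lambda+\ell(t,\xi,\nu).$$
This is the Hamiltonian of [1, (25)]. The argument of $F_z$ is evaluated along $p$ and does not vary with $(\xi,\nu)$. The function $y$ is measurable in $t$ and continuous in $\alpha$, hence jointly measurable, so $\ell$ is measurable in $t$.

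The derivative $r_x$ is bounded on compact sets, so we may differentiate under the integral. The adjoint equation
$$\dot\lambda(t)=-\mathbf H_\xi(t,x(t),\lambda(t),u(t)),\qquad\lambda(1)=0,\tag{4}$$
is then [1, (24)]. It is an inhomogeneous linear equation with bounded measurable coefficients, so it has a unique absolutely continuous solution.

### B. The Necessary Condition

**Theorem 2.** *Let Assumptions 1–3 hold, let $p=(x,u)$ be optimal for Problem B, and let $\lambda$ solve (4). Then, for almost every $t\in[0,1]$,*
$$\mathbf H(t,x(t),\lambda(t),u(t))=\min_{\nu\in U}\mathbf H(t,x(t),\lambda(t),\nu).\tag{5}$$

*Proof:* Put $G(t,\xi,\nu)=\mathbf H(t,\xi,\lambda(t),\nu)$. For $\xi$ in a closed ball containing $X$ and $\nu\in U$, both $G$ and $G_\xi$ are bounded, and they are uniformly continuous in $(\xi,\nu)$, uniformly in $t$. They inherit these properties from $f$, $r$, $f_x$ and $r_x$, because $\lambda$ and $F_z\circ z_p$ are bounded and $\phi$ is integrable.

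Fix $\nu\in U$ and set
$$D(t)=G(t,x(t),\nu)-G(t,x(t),u(t)).$$
Let $E\subset[0,1]$ have measure $\epsilon>0$. Let $q=(\tilde x,\tilde u)$ be the feasible pair with $\tilde u=\nu$ on $E$ and $\tilde u=u$ elsewhere, and put $w=\tilde x-x$. All error terms below are uniform in the choice of $E$.

By (1), $|w(t)|\le L\int_0^t|w|\,ds+L\epsilon\operatorname{diam}U$. Gronwall's inequality gives $\|w\|_\infty=O(\epsilon)$, and then (2) gives $\|z_q-z_p\|_\infty=O(\epsilon)$. Since $F_z$ is uniformly continuous on the ball $Z$,
$$F(z_q)-F(z_p)=F_z(z_p)^T(z_q-z_p)+o(\epsilon)$$
uniformly on $A$. Integrating against $\phi$ and using Fubini's theorem, we obtain
$$J(q)-J(p)=\int_0^1\big[\ell(t,\tilde x,\tilde u)-\ell(t,x,u)\big]dt+o(\epsilon).$$
The function $\lambda^Tw$ vanishes at both endpoints, so (1) and (4) give
$$0=\int_0^1\big[\lambda^T\big(f(\tilde x,\tilde u)-f(x,u)\big)-G_\xi(t,x,u)^Tw\big]dt .$$
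Adding the last two identities yields
$$J(q)-J(p)=\int_0^1\big[G(t,\tilde x,\tilde u)-G(t,x,u)-G_\xi(t,x,u)^Tw\big]dt+o(\epsilon).$$
Outside $E$ we have $\tilde u=u$, and the integrand is $o(\epsilon)$ uniformly in $t$ by the mean value theorem. On $E$ it equals $D(t)+O(\epsilon)$. Therefore
$$0\le J(q)-J(p)=\int_E D(t)\,dt+o(\epsilon).\tag{6}$$

If $\{D\le-c\}$ had positive measure for some $c>0$, it would contain sets $E$ of arbitrarily small measure $\epsilon>0$. For these, (6) would give $0\le-c\epsilon+o(\epsilon)$, which is impossible. Thus $D\ge0$ almost everywhere. Applying this to each $\nu$ in a countable dense subset of $U$, and using the continuity of $G$ in $\nu$, proves (5). $\square$

Combining the two theorems recovers [1, Theorem 3].

**Corollary 1.** *Under the hypotheses of Theorem 1, the limit pair $p$ and the solution $\lambda$ of (4) satisfy (5) for almost every $t$.* $\square$

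## V. APPLICATION TO SEARCH WITH A DUBINS VEHICLE

In the example of [1], the searcher obeys
$$\dot x_1=v\cos x_3,\qquad \dot x_2=v\sin x_3,\qquad \dot x_3=u,\qquad |u|\le\kappa .$$
The detection rate $r$ is smooth and independent of $u$, the function $F$ is $F(z)=e^{-z}$, and $\phi$ is a $\mathrm{Beta}(7,2)$ or $\mathrm{Beta}(2,7)$ density scaled to $A=[0,70]$. The velocities are bounded, so Assumptions 1–3 hold whenever the target paths are bounded, measurable in $t$ and continuous in $\alpha$. The rectangle rule satisfies Assumption 4 with positive weights, so here Theorem 1 needs only the immediate case of Remark 1.

The control enters $\mathbf H$ only through the term $\lambda_3\nu$. By Theorem 2, every optimal control satisfies $u(t)=-\kappa\operatorname{sign}\lambda_3(t)$ for almost every $t$ with $\lambda_3(t)\ne0$, whether or not it is a limit of solutions of Problem $B^M$.

## VI. CONCLUSION

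Under Assumptions 1–4, the discretized costs share one Lipschitz constant in $L^1$, and the consistency theorem of [1] reduces to inequality (3). The necessary condition follows from one variation of the optimal control and holds for every optimal pair. As in Theorems 1 and 3 of [1], the existence of an accumulation point is a hypothesis. We have not reproved the separate results of [1] on that existence or on the convergence of the discretized adjoint variables, since neither is needed for the two theorems.

## REFERENCES

[1] C. Phelps, Q. Gong, J. O. Royset, and I. Kaminer, "Consistent approximation of an optimal search problem," in *Proc. 51st IEEE Conference on Decision and Control*, Maui, HI, 2012.

[2] M. Lukka, "On the optimal searching tracks for a moving target," *SIAM J. Applied Mathematics*, vol. 32, no. 1, pp. 126–132, 1977.

[3] J. Foraker, *Optimal Search for Moving Targets in Continuous Time and Space Using Consistent Approximations*. PhD thesis, Naval Postgraduate School, 2011.

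[4] C. Phelps, Q. Gong, J. O. Royset, C. Walton, and I. Kaminer, "Consistent approximation of a nonlinear optimal control problem with uncertain parameters," *Automatica*, vol. 50, no. 12, pp. 2987–2997, 2014.

[5] C. Phelps, J. O. Royset, and Q. Gong, "Optimal control of uncertain systems using sample average approximations," *SIAM J. Control and Optimization*, vol. 54, no. 1, pp. 1–29, 2016.

[6] A. Scagliotti, "Optimal control of ensembles of dynamical systems," arXiv:2203.16485, 2022.

[7] R. Gabasov and F. M. Kirillova, *The Maximum Principle in Optimal Control Theory* (in Russian). Minsk: Nauka i Tekhnika, 1974.

[8] P. Bettiol and N. Khalil, "Necessary optimality conditions for average cost minimization problems," arXiv:1901.04213, 2019.

[9] G. Dal Maso, *An Introduction to Γ-Convergence*. Boston: Birkhäuser, 1993.

[10] M. S. Aronna, J. M. Machado, and O. Sierra, "Asymptotic analysis of sample average approximations for optimal control problems with uncertain dynamics," arXiv:2611.21831, 2026.

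[11] G. Pólya, "Über die Konvergenz von Quadraturverfahren," *Mathematische Zeitschrift*, vol. 37, pp. 264–286, 1933.

[12] L. I. Rozonoer, "L. S. Pontryagin's maximum principle in the theory of optimal systems, I," *Automation and Remote Control*, vol. 20, 1959.

[13] A. D. Sokal, "A really simple elementary proof of the uniform boundedness theorem," *American Mathematical Monthly*, vol. 118, pp. 450–452, 2011.
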